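# VAE Approximation Error: Sharp Stability and Normalized Harmoniums

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder with exponential family encoder and decoder has a tight ELBO only if it is a harmonium. Shekhovtsov, Schlesinger and Flach proved a stable version of this fact on finite spaces: if all encoder and posterior probabilities are at least $\alpha$, an $\varepsilon$-tight model is within squared logarithmic error $\varepsilon/(2\alpha^2)+o(\varepsilon)$ of an *unnormalized* harmonium. We improve the error to $2\varepsilon/\alpha$, even when it is summed over all latent states, show that this is optimal, and extend it to general spaces. For bounded encoder statistics we then obtain a *normalized* harmonium with a guarantee in KL divergence. On finite latent spaces, the price of normalization is governed by the projection constant of the encoder statistics. For Bernoulli encoders, when encoder and posterior dominate $e^{-L}$ times the uniform distribution, the best constant valid in all dimensions is $\exp(L^2/(4\pi)+O(1+L))$. If the decoder is also Bernoulli, the constant is polynomial in $e^L$.

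## 1 Introduction

Variational autoencoders (VAE; Kingma & Welling, 2014; Rezende et al., 2014) describe a data distribution $p_d(x)$ by a prior $p(z)$ and a decoder $p(x|z)$. An encoder $q(z|x)$ stands in for the intractable posterior $p(z|x)$, and training maximizes the evidence lower bound

$$
\mathrm{ELBO}=\mathbb E_{p_d}\log p(x)-\mathbb E_{p_d}D_{\rm KL}\big(q(z|x)\,\|\,p(z|x)\big).\tag{1}
$$

The second term favors decoders whose posteriors the encoder can represent. Cremer et al. (2018) observed this adaptation experimentally. Lucas et al. (2019) showed that the term can vanish for linear Gaussian models. Dai & Wipf (2019) showed that it can tend to zero for nonlinear models that become deterministic.

Shekhovtsov, Schlesinger & Flach (2022), henceforth SSF, analyzed the effect for general exponential families. Using a theorem of Arnold & Strauss (1991), they identified the tight VAEs with the harmoniums of Welling et al. (2004), a class that includes restricted Boltzmann machines (RBMs). Their main quantitative result, their Theorem 2, says that nearly tight, non-deterministic VAEs are close to harmoniums. Later work that uses the characterization, such as Flach et al. (2024), relies on its exact form, and we know of no stronger quantitative version for general exponential families.

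That theorem has three limitations. It requires finite spaces. Its constant is at least $4^m/2$ for $m$ latent bits. Finally, its approximant need not be a probability distribution, and SSF point out that normalizing it may destroy the guarantee.

This paper addresses all three. We find the optimal constant for the unnormalized approximation on general spaces. For bounded encoder statistics we construct a normalized approximation, and we prove lower bounds showing what normalization costs. For Bernoulli encoders the upper and lower bounds agree to leading order in the exponent, and the constant stays bounded as the dimensions grow.

## 2 Problem Statement

Write $p_x=p(\cdot|x)$ and $q_x=q(\cdot|x)$. A VAE defines two joint distributions,

$$P(x,z)=p(z)p(x|z),\qquad Q(x,z)=p_d(x)q(z|x).$$

Let $\varepsilon(x)=D_{\rm KL}(q_x\|p_x)$, so that $\varepsilon=\mathbb E_{p_d}\varepsilon(x)$ is the gap in (1). Without an argument, $p$ denotes the model marginal $p(x)$.

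The gap $\varepsilon$ sees only the data, whereas a normalizing constant involves all observations. For normalized approximations we therefore use the *ELBO deficit*

$$
\delta=D_{\rm KL}(Q\|P)=D_{\rm KL}(p_d\|p)+\varepsilon .
$$

Up to the entropy of the data, this is the negative ELBO. We compare it with the best deficit of a consistent model,

$$
\Delta=\inf_H D_{\rm KL}(Q\|H),
$$

where $H$ ranges over the normalized harmoniums defined in (2) below. Our goal is an inequality $\Delta\le C\delta$.

A harmonium with $D_{\rm KL}(Q\|H)\le C\delta$ fits the data, since its marginal $H_{\mathcal X}$ satisfies $D_{\rm KL}(p_d\|H_{\mathcal X})\le C\delta$. By Pinsker's inequality it is also within $(1+\sqrt C)\sqrt{\delta/2}$ of $P$ in total variation. If $p_d\ge c\,p$ for some $c>0$, we may apply the inequality with $p$ in place of $p_d$. The total variation bound then holds with $\varepsilon/c$ in place of $\delta$.

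## 3 Theoretical Analysis

We use the model class of SSF. The spaces $\mathcal X$ and $\mathcal Z$ are arbitrary $\sigma$-finite measure spaces.

**Assumption 1 (Exponential family VAE).** The decoder and encoder are

$$
p(x|z)=h(x)e^{\langle\nu(x),f(z)\rangle-A(f(z))},\qquad q(z|x)=h'(z)e^{\langle\psi(z),g(x)\rangle-B(g(x))},
$$

with statistics $\nu:\mathcal X\to\mathbb R^n$, $\psi:\mathcal Z\to\mathbb R^m$ and arbitrary measurable $f,g$. The functions $h,h',p(z),p(x)$ are positive and finite.

Put $\nu_e=(\nu,1)$, $\psi_e=(\psi,1)$ and $V=\operatorname{span}\{1,\psi_1,\dots,\psi_m\}$. We take $\psi$ minimal, so that no nonzero combination of these functions vanishes almost everywhere. A *harmonium* is a function

$$
\tilde p(x,z)=h(x)h'(z)\exp\langle\nu_e(x),W\psi_e(z)\rangle,\qquad W\in\mathbb R^{(n+1)\times(m+1)}.\tag{2}
$$

It is *normalized* if it integrates to one. Replacing $h'$ by a member of the encoder family changes neither that family nor the class (2). We therefore take $h'$ to be a probability density.

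**Assumption 2 (Non-determinism).** For a positive probability density $\mu$ on $\mathcal Z$ with $\psi\in L^2(\mu)$, and some $\gamma\in(0,1]$, we have $q_x\ge\gamma\mu$ and $p_x\ge\gamma\mu$ for all $x$. We write $L=\log(1/\gamma)$.

SSF assume finite spaces and $q_x,p_x\ge\alpha$. This is Assumption 2 with uniform $\mu$ and $\gamma=\alpha|\mathcal Z|$. It also implies Assumption 2 with $\mu=h'$ and $\gamma=\alpha$. All proofs are in Appendix A.

**The optimal unnormalized bound.** Our first result holds for each observation separately.

**Theorem 1.** *Under Assumptions 1 and 2 there is a harmonium $\tilde p$, not depending on $g$ or $p_d$, such that*

$$
\mathbb E_{\mu(z)}\big(\log P(x,z)-\log\tilde p(x,z)\big)^2\le \frac{2\,\varepsilon(x)}{\gamma}\qquad\text{for all }x .
$$

*If Assumption 2 holds only on a subset of $\mathcal X$, the conclusion holds on that subset. For every $\gamma<1$, the constant $2/\gamma$ is optimal.*

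**Corollary 1.** *On finite spaces with $q_x,p_x\ge\alpha$, there is a harmonium whose error $D=\log P-\log\tilde p$ satisfies*

$$
\sum_z\mathbb E_{p_d}D(x,z)^2\le\frac{2\varepsilon}{\alpha},\qquad \max_z\mathbb E_{p_d}D(x,z)^2\le\frac{2(1-\alpha)\varepsilon}{\alpha}.
$$

*The encoder $\tilde p(z|x)$, whose natural parameter is affine in $\nu(x)$, has gap at most $\varepsilon/(2\alpha)$ with the original decoder.*

The second bound is $4\alpha(1-\alpha)\le1$ times the leading term of SSF, and it has no remainder.

**Nearly optimal VAEs are close to normalized harmoniums.** From here on $\mu=h'$. Consider any linear projection of $L^2(\mu)$ onto $V$ of the form $\Pi r(z)=\mathbb E_{\mu(z')}K(z,z')r(z')$, and put

$$
\Lambda=\sup_z\mathbb E_\mu|K(z,\cdot)|,\qquad M=\sup_z\mathbb E_\mu K(z,\cdot)^2 .
$$

If $\psi$ is bounded, both numbers are finite for the orthogonal projection.

**Theorem 2.** *Under Assumptions 1 and 2, if $M<\infty$, there is a normalized harmonium $H$ with*

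$$
D_{\rm KL}(Q\|H)\le 14\,M e^{\sqrt M}\,\gamma^{-(\Lambda+1)/2}\,\delta .
$$

The constant does not depend on the observation space, the decoder family or the networks. Together with Section 2, this gives the convergence to a normalized model that SSF anticipated for data distributions of full support.

**Normalization has a price.** Fix the encoder family. Let $C(\gamma)$ be the smallest constant such that $\Delta\le C(\gamma)\delta$ for all VAEs and data distributions satisfying Assumptions 1 and 2, over all $\mathcal X,\nu,h$.

For finite $\mathcal Z$, the number $\Lambda$ is the operator norm of $\Pi$ for the maximum norm. Its minimum over projections is the *projection constant* $\lambda$ of $V$. It satisfies $\lambda\le\sqrt{m+1}$ (Kadec & Snobar, 1971).

**Theorem 3.** *Let $\mathcal Z$ be finite and $0<s<(\lambda-1)/2$. There is $c>0$ such that, for all sufficiently small $\gamma$, some VAE on a finite $\mathcal X$ satisfies Assumptions 1 and 2 and*

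$$
p_d=p,\qquad \delta=\varepsilon\le L\gamma^{s},\qquad \inf_H D_{\rm KL}(p_d\|H_{\mathcal X})\ge cL .
$$

*Consequently, for every encoder family on a finite set, as $\gamma\to0$,*

$$
\gamma^{-(\lambda-1)/2+o(1)}\le C(\gamma)\le O\big(\gamma^{-(\lambda+1)/2}\big).
$$

If $\lambda>3$, we may take $s>1$. The unnormalized error of Theorem 1, averaged over the data, then tends to zero, while the likelihood loss of *every* normalized harmonium tends to infinity. The difficulty that SSF noticed is therefore inherent in the problem.

### 3.1 Cases Analysis

**Diagonal Gaussian VAE.** Take a standard normal prior, a Gaussian decoder with Lipschitz mean and fixed variance, and a finite data set. Each of the finitely many encoder and posterior densities is bounded below by a multiple of one sufficiently narrow Gaussian $\mu$. Theorem 1 thus applies on the data set, with $\psi(z)=(z,z^2)$. Theorem 2 does not apply, because these statistics are unbounded.

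**Bernoulli encoder with an arbitrary decoder.** Let $\mathcal Z=\{\pm1\}^m$, $\psi(z)=z$, and let $\mu=h'$ be uniform. Write $C_m(\gamma)$ for $C(\gamma)$.

If $V$ is spanned by distinct characters $\chi$ of the cube, the orthogonal projection has minimal norm, and $\lambda=\mathbb E_\mu|\sum\chi|$ (see Defant et al., 2023, Theorem 3.1). In the present case,

$$\lambda_m=\mathbb E_\mu|1+z_1+\dots+z_m|\sim\sqrt{2m/\pi}.$$

**Theorem 4.** *(a) For all $m\ge1$ and $\gamma\in(0,1]$, with an absolute implied constant,*

$$
\log C_m(\gamma)=m\log\cosh\frac{L}{\sqrt{2\pi m}}+O(1+L).
$$

*In particular, $\sup_m C_m(\gamma)=\exp\big(L^2/(4\pi)+O(1+L)\big)$.*

*(b) For fixed $m\ge2$, as $\gamma\to0$,*

$$
C_m(\gamma)=\gamma^{-\max\{1,\,(\lambda_m-1)/2\}+o(1)} .
$$

The sequence $\lambda_m$ is nondecreasing, with $\lambda_{13}\approx2.93$ and $\lambda_{14}\approx3.14$. For $2\le m\le13$, normalization thus leaves the exponent of Theorem 1 unchanged. From 14 bits on, it strictly increases the exponent.

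**Bernoulli-MRF encoder.** For two groups of $m_1$ and $m_2$ bits with $\psi=(z^1,z^2,z^1\otimes z^2)$, the sum of characters factors, so $\lambda=\lambda_{m_1}\lambda_{m_2}$. By Theorem 3, the exponent of $1/\gamma$ is asymptotic to $\sqrt{m_1m_2}/\pi$ as both groups grow.

**Standard Bernoulli VAE.** The lower bounds above use specially designed decoder statistics. For the usual factorized decoder, the constant is polynomial in $1/\gamma$ in all dimensions.

**Theorem 5.** *Take the Bernoulli encoder, and let $\mathcal X=\{0,1\}^n$, $\nu(x)=x$, $h\equiv1$. Under Assumptions 1 and 2 there is a normalized RBM $H$ with $n$ visible and $m$ hidden units such that*

$$
D_{\rm KL}(Q\|H)\le c\,(1+L)^6\gamma^{-4}\,\delta ,
$$

*where $c$ is an absolute constant.*

## 4 Conclusions

A non-deterministic VAE with bounded encoder statistics and a small ELBO deficit is close to a normalized harmonium, whatever networks it uses. For Bernoulli encoders, the constant can be bounded in terms of $\gamma$ alone. For general decoder families, however, closeness of log-densities is much weaker than closeness to a normalized model. A nonlinear decoder can suppress rare observations to which a linear decoder would give large mass, and the projection constant measures the strength of this effect.

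## References

- B. Arnold and D. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *J. Royal Statistical Society B*, 1991.
- L. Barnes and A. Dytso. Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation. arXiv:2511.16864, 2025.
- C. Cremer, X. Li and D. Duvenaud. Inference suboptimality in variational autoencoders. *ICML*, 2018.
- B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- A. Defant, D. Galicer, M. Mansilla, M. Mastyło and S. Muro. Asymptotic insights for projection, Gordon–Lewis and Sidon constants in Boolean cube function spaces. arXiv:2302.00233, 2023.
- B. Flach, D. Schlesinger and A. Shekhovtsov. Symmetric equilibrium learning of VAEs. *AISTATS*, 2024.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 2010.
- M. Kadec and M. Snobar. Certain functionals on the Minkowski compactum. *Mat. Zametki*, 1971.
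- D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.
- P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.
- D. Rezende, S. Mohamed and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.
- W. Rudin. Projections on invariant subspaces. *Proc. AMS*, 1962.
- A. Shekhovtsov, D. Schlesinger and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022. arXiv:2102.09310.
- M. Welling, M. Rosen-Zvi and G. Hinton. Exponential family harmoniums with an application to information retrieval. *NeurIPS*, 2004.

# Appendix

## A Proofs

The norm $\|\cdot\|$ is that of $L^2(\mu)$, and $|\cdot|$ is the Euclidean norm. We use the Hellinger distance $d(a,b)^2=\int(\sqrt a-\sqrt b)^2\le D_{\rm KL}(a\|b)$ and the notation

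$$
r_x=\log\frac{p_x}{q_x},\qquad \ell_x=\log\frac{p_x}{\mu},\qquad t(x)=d(p_x,q_x)^2\le2,\qquad \varphi(u)=e^u-1-u .
$$

Taylor's theorem gives

$$
\tfrac12u^2\min(1,e^u)\le\varphi(u)\le\tfrac12u^2(1+e^u).\tag{3}
$$

Since $|\log a-\log b|\le2|\sqrt a-\sqrt b|/\sqrt{\min(a,b)}$, Assumption 2 implies

$$
\|r_x\|^2\le4t(x)/\gamma .\tag{4}
$$

### A.1 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *For any linear projection $\Pi$ of $L^2(\mu)$ onto $V$, the function*

$$
\tilde p(x,z)=p(x)\,q_x(z)\,e^{\Pi r_x(z)}
$$

*is a harmonium that does not depend on $g$.*

*Proof.* By Assumption 1, $F_x=\log\big(P(x,\cdot)/(h(x)h')\big)$ is linear in $\nu_e(x)$. Moreover, $F_x=r_x+v_x$ with $v_x=\log\big(p(x)q_x/(h(x)h')\big)\in V$. Hence $F_x\in L^2(\mu)$ by (4), and $\tilde p=hh'e^{\Pi F_x}$.

Choose points $x_i$ such that the vectors $\nu_e(x_i)$ form a basis of the span of all $\nu_e(x)$. The coordinates $c_i(x)$ of $\nu_e(x)$ in this basis are linear in $\nu_e(x)$. Thus $\Pi F_x=\sum_ic_i(x)\Pi F_{x_i}$ with $\Pi F_{x_i}\in V$, which is the form (2). ∎

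The same proof works on any subset of $\mathcal X$. Let $\Pi$ be orthogonal. Then $D(x,\cdot)=(I-\Pi)r_x$, and (3) gives

$$
\varepsilon(x)=\int q_x\varphi(r_x)\ge\frac12\int\min(p_x,q_x)\,r_x^2\ge\frac\gamma2\|r_x\|^2\ge\frac\gamma2\|D(x,\cdot)\|^2 .
$$

This is the bound of Theorem 1.

For optimality, take a single observation, the Bernoulli encoder on three bits, and $\gamma<\gamma'<1$. Put

$$
q_x=\mu\,(1+(1-\gamma')z_1),\qquad p_x=q_x(1+\tau\chi),\qquad \chi=\mathbf 1[z_1=-1]\,z_2z_3 .
$$

Assumption 2 holds for small $\tau$, and $\varepsilon=\gamma'\tau^2/4+o(\tau^2)$. The error of every harmonium lies in $r_x+V$. Since $\chi\perp V$ and $\|\chi\|^2=1/2$, its squared norm is at least $\tau^2/2+o(\tau^2)$. Let $\tau\to0$ and then $\gamma'\to\gamma$. ∎

For the corollary, take uniform $\mu$ and $\gamma=\alpha|\mathcal Z|$. This gives $\sum_zD(x,z)^2\le2\varepsilon(x)/\alpha$. Since $\sum_zD(x,z)=0$, each squared entry is at most $1-1/|\mathcal Z|\le1-\alpha$ times the sum of squares.

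Finally, let $\operatorname{Var}_s$ denote variance under the law proportional to $p_xe^{-sD(x,\cdot)}$. Then

$$
D_{\rm KL}(\tilde p(\cdot|x)\|p_x)=\int_0^1s\operatorname{Var}_s(D)\,ds\le\frac{(\max_z D-\min_z D)^2}{8}\le\frac14\sum_zD^2\le\frac{\varepsilon(x)}{2\alpha}.\qquad∎
$$

### A.2 Proof of Theorem 2

Put $u_x=\Pi r_x$ and $\omega(x)=\mathbb E_{q_x}u_x$. Since $\mu=h'$, we have $\log(q_x/\mu)\in V$. Therefore

$$
q_xe^{u_x}=\mu e^{\Pi\ell_x},\qquad N_x:=\mathbb E_\mu e^{\Pi\ell_x}=1+\omega(x)+\mathbb E_{q_x}\varphi(u_x).\tag{5}
$$

The next lemma shows that the first-order terms cancel when $\tilde p$ is normalized.

**Lemma 2.** *Suppose that $\mathbb E_{q_x}u_x^2\le k_1t(x)$ for all $x$. Then*

$$
\mathbb E_p\,t\le4\delta,\qquad \mathbb E_p\,\omega-\mathbb E_{p_d}\omega\le3\sqrt{k_1}\,\delta .\tag{6}
$$

*If also $\mathbb E_{q_x}\varphi(u_x)\le k_2t(x)$ for all $x$, then $\tilde p$ is integrable, and $H=\tilde p/\int\tilde p$ satisfies*

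$$D_{\rm KL}(Q\|H)\le(1+3\sqrt{k_1}+4k_2)\,\delta.$$

*Proof.* We have $\mathbb E_{p_d}t\le\varepsilon\le\delta$. The triangle inequality gives

$$
(\mathbb E_p\,t)^{1/2}=d\big(p(x)q_x(z),P\big)\le d(p,p_d)+d(Q,P)\le2\sqrt\delta .
$$

Factor $p-p_d=(\sqrt p-\sqrt{p_d})(\sqrt p+\sqrt{p_d})$. By Cauchy–Schwarz and $\omega^2\le k_1t$,

$$
\mathbb E_p\omega-\mathbb E_{p_d}\omega\le d(p,p_d)\Big(\sqrt{\mathbb E_p\omega^2}+\sqrt{\mathbb E_{p_d}\omega^2}\Big)\le3\sqrt{k_1}\,\delta .
$$

Under the second hypothesis $N_x$ is bounded, and $\int\tilde p=\mathbb E_pN_x\le1+\mathbb E_p\omega+4k_2\delta$. Insert this and $\log y\le y-1$ into

$$
D_{\rm KL}(Q\|H)=D_{\rm KL}(p_d\|p)-\mathbb E_{p_d}\omega+\log\textstyle\int\tilde p .\qquad∎
$$

**Lemma 3.** *Let $\ell,k\in L^2(\mu)$, with $\ell\ge-L$ and $\mathbb E_\mu e^\ell=1$. Write $k=k_+-k_-$ for the positive and negative parts. Then*

$$\mathbb E_\mu[k\ell]\le L\,\mathbb E_\mu k_-+\|k\|.$$

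*Proof.* Clearly $-\mathbb E_\mu[k_-\ell]\le L\,\mathbb E_\mu k_-$. If $a=\mathbb E_\mu k_+>0$, put $w=k_+/a$. Jensen's inequality for the law $w\mu$ gives

$$
\mathbb E_\mu[w\ell]=\mathbb E_\mu[w\log w]+\mathbb E_\mu[w\log(e^\ell/w)]\le\log\mathbb E_\mu w^2 .
$$

Thus $\mathbb E_\mu[k_+\ell]\le2a\log(\|k\|/a)\le2\|k\|/e$. ∎

Since $\Pi1=1$, we have $\Lambda,M\ge1$ and $\mathbb E_\mu K(z,\cdot)_-\le(\Lambda-1)/2$. Lemma 3 with $k=K(z,\cdot)$ yields

$$N_x\le e^{\sqrt M}\gamma^{-(\Lambda-1)/2}.$$

By Cauchy–Schwarz and (4), $\|u_x\|_\infty^2\le4Mt(x)/\gamma$. By (3), Lemma 2 therefore applies with

$$
k_1=\frac{4M}\gamma,\qquad k_2=\frac{2M}\gamma\big(1+e^{\sqrt M}\gamma^{-(\Lambda-1)/2}\big).
$$

The resulting constant is at most $15M/\gamma+8Me^{\sqrt M}\gamma^{-(\Lambda+1)/2}$. Since $15/e+8<14$, the theorem follows. ∎

### A.3 Proof of Theorem 3

We use two groups of observations. The frequent ones force the interaction map of a good harmonium to be nearly isometric on $V$. The rare ones force it to have small norm. Together, these properties would produce a projection of norm less than $\lambda$.

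**Construction.** Call $z$ a *vertex* if $\psi(z)$ is a vertex of the convex hull of $\psi(\mathcal Z)$. Every $x\in V$ attains $\|x\|_\infty$ at a vertex. For each vertex $z$, the set

$$\{x\in V:\ \|x\|_\infty<1,\ \max x=x(z)\}$$

has nonempty interior in $V$. Choose $(m+1)|\mathcal Z|+1$ points in it, any $m+2$ of which are affinely independent. Let $\mathcal X_0$ consist of all the chosen points. Put $\mathcal X_1=\{\pm1\}^{\mathcal Z}$ and $\mathcal X=\mathcal X_0\cup\mathcal X_1$.

Let $p_d=p$ spread mass $1-\gamma^s$ uniformly on $\mathcal X_0$ and mass $\gamma^s$ uniformly on $\mathcal X_1$. With $\beta=L/2$, define

$$
\nu(x)=x,\qquad h(x)=\frac{p(x)}{\mathbb E_\mu e^{\beta x}},\qquad P(x,z)=h(x)\mu(z)e^{\beta x(z)} .
$$

This is a decoder with $f(z)=\beta e_z$, where $e_z$ is a coordinate vector. Its posteriors satisfy $p_x\ge e^{-2\beta}\mu=\gamma\mu$. Set $q_x=p_x$ on $\mathcal X_0\subset V$, and $q_x=\mu$ on $\mathcal X_1$. Both assumptions hold, and $\delta\le L\gamma^s$.

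**Lower bound.** Every normalized harmonium can be written as $H=h(x)\mu(z)e^{\beta(Tx+v)(z)}$, with $T:\mathbb R^{\mathcal Z}\to V$ linear and $v\in V$. Uniformly in $T,v,x$,

$$
\frac1\beta\log\frac{H_{\mathcal X}(x)}{p(x)}=\max(Tx+v)-\max x+O(1/\beta).\tag{7}
$$

Suppose that $D_{\rm KL}(p\|H_{\mathcal X})=o(\beta)$ for some harmoniums along a sequence $\beta\to\infty$. For each $x$,

$$D_{\rm KL}(p\|H_{\mathcal X})\ge-p(x)\log H_{\mathcal X}(x)-\log|\mathcal X|.$$

On $\mathcal X_0$ the masses $p(x)$ are bounded below, so $\log H_{\mathcal X}(x)=o(\beta)$ there. On $\mathcal X_1$ we use only $H_{\mathcal X}(x)\le1$. From (7), and by convexity for the second line,

$$
\max(Tx+v)=\max x+o(1)\qquad(x\in\mathcal X_0),\tag{8}
$$

$$
\max(Tx+v)\le1+2s+o(1)\qquad(\|x\|_\infty\le1).\tag{9}
$$

Fix a vertex $z$. Among the points chosen for it, some $m+2$ share a maximizer $z'$ of $Tx+v$. By (8), the affine function $x\mapsto(Tx+v)(z')-x(z)$ is $o(1)$ at these points. They form one of finitely many fixed affine bases of $V$. Hence

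$$
v(z')=o(1),\qquad |(Tx)(z')-x(z)|\le o(1)\|x\|_\infty\quad(x\in V).\tag{10}
$$

It follows that $\|Tx\|_\infty\ge(1-o(1))\|x\|_\infty$ on $V$. So $T_0=T|_V$ is invertible, with $\|T_0^{-1}\|_{\infty\to\infty}\le1+o(1)$.

Put $y=T_0^{-1}v$. By (10), $\|y\|_\infty\le o(1)(1+\|y\|_\infty)$, so $y\to0$. Apply (9) to $\pm x-y$, where $\|x\|_\infty\le1-\|y\|_\infty$. This gives $\|T\|_{\infty\to\infty}\le1+2s+o(1)$. Thus $T_0^{-1}T$ is a projection onto $V$ of norm at most $1+2s+o(1)<\lambda$, a contradiction.

Since $\Delta\ge\inf_HD_{\rm KL}(p_d\|H_{\mathcal X})$, we obtain $C(\gamma)\ge c\gamma^{-s}$. The case $\lambda=1$ is covered by the general bound

$$C(\gamma)\ge1.\tag{11}$$

To see (11), take two observations, $\nu\equiv0$, prior and encoder equal to $\mu$, and $p_d\ne p$. Every normalized harmonium then has marginal $p$, so $\Delta\ge\delta>0$. The upper bound on $C(\gamma)$ is Theorem 2 for a minimal projection. ∎

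### A.4 Proof of Theorem 4: Upper Bounds

From now on $\Pi$ is the orthogonal projection on the cube, written $\Pi\ell=\bar\ell+\langle\hat\ell,z\rangle$. Let $\mu_a$ be the product law with mean vector $a$. Put

$$
R=1+L/2,\qquad \Psi=m\log\cosh\frac L{\sqrt{2\pi m}},\qquad s_0=e^{-(L+1)/2}.
$$

We use the following theorem of Goldstein (2010). For independent centered variables $\xi_j$ with total variance one, the Wasserstein-1 distance from $\sum_j\xi_j$ to a standard normal is at most $\sum_j\mathbb E|\xi_j|^3$. It implies

$$
\Big|\,\mathbb E_\mu|\langle a,z\rangle|-\sqrt{2/\pi}\,|a|\,\Big|\le\|a\|_\infty\qquad(a\in\mathbb R^m).\tag{12}
$$

We also use that $y\mapsto\log\cosh\sqrt y$ is concave, which holds because $\tanh(y)/y$ decreases on $(0,\infty)$.

**Lemma 4.** *Let $\ell\ge-L$, $\mathbb E_\mu e^\ell=1$ and $N=\mathbb E_\mu e^{\Pi\ell}$. Then:*

1. *$-L\le\bar\ell\le0$, $|\hat\ell|\le R$ and $N\le e^{R^2/2}$.*
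2. *$\log N\le\Psi+1+L$.*
3. *If $\|\ell-\Pi\ell\|\le s_0$, then $N\le e$.*

*Proof.* (1) Jensen's inequality gives $\bar\ell\le0$. For a unit vector $a$, the function $k=\langle a,z\rangle$ has $\|k\|=1$ and $\mathbb E_\mu k_-\le1/2$. Lemma 3 therefore gives $|\hat\ell|\le R$. With $\Phi(y)=\sum_j\log\cosh y_j$, we get $\log N=\bar\ell+\Phi(\hat\ell)\le R^2/2$.

(2) We may assume $\hat\ell\neq0$. Put $a=\nabla\Phi(\hat\ell)=\tanh\hat\ell$ and $\rho=1+L/\sqrt{2\pi}$. Since $\|a\|_\infty\le1$, Lemma 3 and (12) give $\langle a,\hat\ell\rangle\le\rho|a|+L/2$. Set $y=\rho a/|a|$. By convexity of $\Phi$ and the concavity noted above,

$$
\Phi(\hat\ell)\le\Phi(y)+\langle a,\hat\ell-y\rangle\le m\log\cosh(\rho/\sqrt m)+L/2 .
$$

The derivative of $\rho\mapsto m\log\cosh(\rho/\sqrt m)$ is at most $\rho$. The right side is therefore at most $\Psi+\rho+L/2\le\Psi+1+L$.

(3) We have $\|\mu_b/\mu\|^2=\prod_j(1+b_j^2)\le e^{|b|^2}$. By Cauchy–Schwarz,

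$$
|\mathbb E_{\mu_b}(\ell-\Pi\ell)|\le1\qquad\text{for }b\in[-1,1]^m,\ |b|^2\le L+1.\tag{13}
$$

Again let $a=\tanh\hat\ell$, so that $\langle a,\hat\ell\rangle\ge|a|^2$. If $|a|^2>L+1$, take $b=-\sqrt{L+1}\,a/|a|$. Then $\mathbb E_{\mu_b}\Pi\ell<-(L+1)$ while $\mathbb E_{\mu_b}\ell\ge-L$, contradicting (13).

Thus (13) applies to $\mu_a=\mu e^{\Pi\ell}/N$. Jensen's inequality gives $1/N=\mathbb E_{\mu_a}e^{\ell-\Pi\ell}\ge1/e$. ∎

**Upper bound in (a).** Apply Lemma 4(1) to $\log(q_x/\mu)$ and to $\ell_x$. Both $q_x$ and $q_xe^{u_x}/N_x$ are then product laws whose mean vectors have length at most $R$. Under any such law, each $u\in V$ satisfies $\mathbb Eu^2\le(2+R^2)\|u\|^2$. By (3) and (4), with $k_1=12R^2/\gamma$,

$$
\mathbb E_{q_x}u_x^2\le k_1t(x),\qquad \mathbb E_{q_x}\varphi(u_x)\le\tfrac12k_1(1+N_x)\,t(x).\tag{14}
$$

Lemmas 2 and 4(2) now give $\log C_m(\gamma)\le\Psi+O(1+L)$.

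**Upper bound in (b).** We first show that, for a positive product law $q$ and $0<\tau\le1$,

$$
\Pi\log\max(q,\tau)\le0.\tag{15}
$$

After sign changes, $F=\log\max(q,\tau)$ is a convex nondecreasing function of a linear form with nonnegative coefficients. Its increment $\partial_jF=F|_{z_j=1}-F|_{z_j=-1}$ is therefore nonnegative, and nondecreasing in the other coordinates. Setting the coordinates to $1$ one at a time gives

$$
F(1,\dots,1)-\bar F=\tfrac12\sum_j\mathbb E_\mu[\partial_jF\mid z_1=\dots=z_{j-1}=1]\ge\tfrac12\sum_j\mathbb E_\mu\partial_jF=\sum_j|\hat F_j| .
$$

Hence $\max\Pi F\le F(1,\dots,1)\le0$, which proves (15).

Put $\alpha=2^{-m}\gamma$ and $\kappa=(\lambda_m-1)/2$. Fix $x$, and let $\tau=\max(\alpha,\min(t(x),1))$. Pointwise, $|\sqrt{p_x}-\sqrt{q_x}|\le\sqrt\tau$. So $\max(p_x,\tau)$ and $\max(q_x,\tau)$ differ by a factor of at most $4$. Since $p_x\ge\alpha$, we can write

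$$
\log p_x=\log\max(q_x,\tau)+e_1+e_2,\qquad |e_1|\le\log4,\qquad -\log(\tau/\alpha)\le e_2\le0 .
$$

Each row of the kernel has absolute mass $\lambda_m$ and negative mass $\kappa$. With (15), this yields

$$
N_x=\sum_ze^{(\Pi\log p_x)(z)}\le2^m4^{\lambda_m}(\tau/\alpha)^\kappa .
$$

If $t(x)\le\alpha$, then $N_x=O_m(1)$, and we use (14). If $t(x)>\alpha$, then $1\le\tau/\alpha$ and $\tau\le\min(t(x),1)$, so $N_x=O_m\big(t(x)\alpha^{-\max(1,\kappa)}\big)$. In this case we use $\varphi(u)\le e^u+u^2$, which gives $\mathbb E_{q_x}\varphi(u_x)\le N_x+k_1t(x)$.

Lemma 2 therefore applies with $k_2=O_m(R^2\gamma^{-\max(1,\kappa)})$, as required. ∎

### A.5 Proof of Theorem 4: Lower Bounds

Take functions $\ell^0,\ell^1$ on the cube with $\mathbb E_\mu e^{\ell^k}=1$, positive product laws $q^0,q^1$, and $w\in(0,1)$. Let $\Gamma$ be the group of signed coordinate permutations, and let $\mathcal X=\{0,1\}\times\Gamma$. Under $p_d=p$, the two components of $x=(k,\sigma)$ are independent, $k=1$ has probability $w$, and $\sigma$ is uniform. Define

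$$
\ell_x=\ell^k\circ\sigma,\quad q_x=q^k\circ\sigma,\quad \nu(x)=\ell_x-\bar\ell_x\in\mathbb R^{\mathcal Z},\quad h(x)=p(x)e^{\bar\ell_x},\quad f(z)=e_z .
$$

Since $\Gamma$ is transitive, $\sum_xp(x)e^{\ell_x(z)}=1$ for every $z$. With the uniform prior we obtain a VAE with $P(x,z)=p(x)\mu(z)e^{\ell_x(z)}$.

**Lemma 5.** *For this VAE, $\Delta=\inf_{\theta\in\mathbb R}D_{\rm KL}(Q\|H_\theta)$, where*

$$
H_\theta(x,z)\propto p(x)\mu(z)\exp\big(\bar\ell_x+\theta\langle\hat\ell_x,z\rangle\big).
$$

*Proof.* A normalized harmonium is proportional to $h\mu\exp(T\nu(x)+v)$, with $T:\mathbb R^{\mathcal Z}\to V$ linear and $v\in V$. The divergence $D_{\rm KL}(Q\|H)$ is convex in $(T,v)$.

For $\rho\in\Gamma$, the map $((k,\sigma),z)\mapsto((k,\sigma\rho^{-1}),\rho z)$ preserves $Q$ and $h\mu$. It conjugates $T$ by the operator $F\mapsto F\circ\rho$, and it replaces $v$ by $v\circ\rho$. After averaging over $\Gamma$, we may thus assume that $v$ is constant and that $T$ commutes with $\Gamma$.

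Commuting with sign changes makes $T$ diagonal in the character basis. Since its range lies in $V$, it annihilates characters of degree at least two. Commuting with permutations makes it multiply all degree-one characters by the same $\theta$. Finally, $\nu(x)$ has mean zero. ∎

Below we use the chain rule and Pinsker's inequality. In particular, two laws under which the means of a $\pm1$ bit differ by $\eta$ have divergence at least $\eta^2/2$.

**Lower bound in (a).** Let $S=\sum_jz_j$. Put

$$
\beta=\frac{L\,\mathbb E_\mu|S|}{2m},\qquad G=m\log\cosh\beta,\qquad w=e^{-G+L/2+3/2}.
$$

By (12), $|\beta-L/\sqrt{2\pi m}|\le L/(2m)$. Also $\mathbb E_\mu|S|\le\sqrt m$. Therefore $\Psi-L/2\le G\le L^2/8$.

If $L<2$ or $w>1/4$, then $\Psi=O(1+L)$, and (11) suffices. Otherwise, take

$$
\ell^0=z_1-\log\cosh1,\quad q^0=\mu e^{\ell^0},\qquad \ell^1=\tfrac L2\operatorname{sign}S-c_1,\quad q^1=\mu .
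$$

Here $\operatorname{sign}0=0$, and $c_1\in[0,L/2]$ is the normalizing constant. Assumption 2 holds, $\hat\ell^1=(\beta,\dots,\beta)$, and $\delta=wc_1\le wL/2$.

Let $\eta=1/(2+2G)\le1/2$. If $|\theta-1|>\eta$, the observations with $k=0$ give, for an absolute $c>0$,

$$
D_{\rm KL}(Q\|H_\theta)\ge\tfrac38(\tanh\theta-\tanh1)^2\ge c\eta^2 .
$$

If $|\theta-1|\le\eta$, concavity of $\log\cosh\sqrt y$ gives $m\log\cosh(\theta\beta)\ge(1-\eta)^2G\ge G-1$. Hence

$$
\frac{H_\theta(k=1)}{H_\theta(k=0)}=\frac w{1-w}\,e^{-c_1}\cosh^m(\theta\beta)\,\frac{\cosh1}{\cosh\theta}\ge w\,e^{G-L/2-3/2}=1 .
$$

Since $Q(k=1)\le1/4$, Pinsker's inequality gives $D_{\rm KL}(Q\|H_\theta)\ge1/8$.

Thus $\Delta\ge c'(1+L)^{-4}$ for an absolute $c'>0$, and $\log(\Delta/\delta)\ge\Psi-O(1+L)$. The formula for $\sup_mC_m$ follows because $\Psi\le L^2/(4\pi)$, with convergence as $m\to\infty$.

**Lower bound in (b).** Theorem 3 supplies the exponent $(\lambda_m-1)/2$. For the exponent $1$, let $\gamma\le1/4$. Use the following $q^k$ and $\ell^k$ for both values of $k$:

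$$
q^k=\mu\,(1+(1-2\gamma)z_1),\qquad \mu e^{\ell^k}=q^k\big(1+\tfrac12\mathbf 1[z_1=-1]z_2\big).
$$

Assumption 2 holds, and direct calculation gives

$$
\delta=\tfrac\gamma2\log\tfrac43,\qquad \hat\ell^k_1=\tfrac12\log\tfrac{1-\gamma}\gamma+\tfrac14\log\tfrac43\in[0,L],\qquad \hat\ell^k_2=\tfrac14\log3 .
$$

Condition on $x=(k,\sigma)$. If $|\theta|\le1/(4L)$, the bit $(\sigma z)_1$ has mean at most $1/4$ under $H_\theta$ and at least $1/2$ under $Q$. Otherwise, the mean of $(\sigma z)_2$ has absolute value at least $c/L$ under $H_\theta$ and is zero under $Q$. Hence $\Delta\ge c'/L^2$ and $C_m(\gamma)\ge c'/(\gamma L^2)$. ∎

### A.6 Proof of Theorem 5

By Lemma 4(3), $N_x$ can be large only if $\ell_x$ is far from affine. We disconnect from the latent variables those visible bits that contribute a large nonlinearity. These bits turn out to be rarely active. The nonlinearity contributed by the remaining bits concentrates.

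**A product reference law.** Define $\pi(x)=p(x)e^{\bar\ell_x}/c_0$, where $c_0\in[\gamma,1]$ normalizes. The function $\log p(x)+\bar\ell_x=\mathbb E_\mu\log(P/\mu)$ is affine in $x$. Thus $\pi$ is a product law, and Lemma 4(1) gives $\gamma\le\pi/p\le1/\gamma$. Relabel the bits so that $\pi_i=\pi(x_i=1)\le1/2$.

By (5), the harmonium of Lemma 1 is

$$\tilde p(x,z)=c_0\,\pi(x)\mu(z)e^{\langle\hat\ell_x,z\rangle}.$$

Both $\hat\ell_x$ and $(I-\Pi)\ell_x=d_0+\sum_ix_id_i$ are affine in $x$. Put

$$
s(x)=\|(I-\Pi)\ell_x\|\le\|r_x\|,\qquad \tau=\frac{s_0}{R^2+3},\qquad \zeta=\frac{16\delta}{\gamma^2\tau^2}.
$$

Note that $\delta\le\zeta=O(R^4\gamma^{-3}\delta)$. It therefore suffices to find an RBM with $D_{\rm KL}(Q\|H)=O(R^2\zeta/\gamma)$. By independence, (4) and (6),

$$
\sum_{i=1}^n\pi_i(1-\pi_i)\|d_i\|^2\le\mathbb E_\pi s^2\le\zeta\tau^2.\tag{16}
$$

If $\zeta>1/4$, take $H=\pi\mu$. Lemma 4(1) gives $D_{\rm KL}(q_x\|\mu)\le R^2$, so $D_{\rm KL}(Q\|H)\le\delta+L+R^2=O(R^2\zeta)$. From now on assume $\zeta\le1/4$.

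**The rare bits.** Let $J=\{i\ge1:\|d_i\|>\tau\}$. Let $x^\circ$ be $x$ with the bits in $J$ set to zero, and let $E=\{x:x=x^\circ\}$. By (16), $\pi(E^c)\le\sum_{i\in J}\pi_i\le2\zeta$. The triangle inequality gives $\sqrt{p_d(E^c)}\le\sqrt{p(E^c)}+\sqrt\delta$, so

$$p_d(E^c)\le6\zeta/\gamma.\tag{17}$$

**Concentration.** Put $Y=s(x^\circ)/\tau$. Under $\pi$, the vector $x^\circ$ has the law of $x$ conditioned on $E$. Hence $\mathbb E_\pi Y^2\le2\zeta$, and so $\mathbb E_\pi Y\le1$.

Changing $x_i$ changes $Y$ by at most $\min(1,\|d_i\|/\tau)$. The $i$-th increment of the Doob martingale of $Y$ thus has absolute value at most $1$ and conditional variance at most $\pi_i(1-\pi_i)\|d_i\|^2/\tau^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with (16), we obtain

$$
\mathbb E_\pi\varphi(Y-\mathbb E_\pi Y)=\mathbb E_\pi e^{Y-\mathbb E_\pi Y}-1\le e^\zeta-1\le2\zeta .
$$

Let $\mathcal B=\{x:s(x)>s_0\}$. On $E\cap\mathcal B$ we have $Y-\mathbb E_\pi Y>R^2+2$, and $\varphi(R^2+2)\ge e^{R^2}$. Markov's inequality gives $\pi(E\cap\mathcal B)\le2\zeta e^{-R^2}$. By Lemma 4(1),

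$$\mathbb E_p[\mathbf 1_{E\cap\mathcal B}N_x]\le2\zeta/\gamma.$$

Outside $\mathcal B$, Lemma 4(3), (5) and (14) give $N_x\le1+\omega(x)+2k_1t(x)$, where $k_1=12R^2/\gamma$. The right side is nonnegative for every $x$, because $\omega^2\le k_1t$. Consequently,

$$
\mathbb E_p[\mathbf 1_EN_x]\le1+\mathbb E_p\omega+8k_1\delta+2\zeta/\gamma.\tag{18}
$$

**The RBM.** Let $H$ be the normalization of

$$\tilde p^\circ(x,z)=c_0\,\pi(x)\mu(z)e^{\langle\hat\ell_{x^\circ},z\rangle}.$$

This is an RBM. Since $\pi$ is a product law, the total mass of $\tilde p^\circ$ is $\mathbb E_p[\mathbf 1_EN_x]/\pi(E)$. Therefore

$$
D_{\rm KL}(Q\|H)=D_{\rm KL}(p_d\|p)-\mathbb E_{p_d}\omega+\mathbb E_Q\log\frac{\tilde p}{\tilde p^\circ}+\log\mathbb E_p[\mathbf 1_EN_x]-\log\pi(E).
$$

We have $|\hat\ell_x-\hat\ell_{x^\circ}|\le2R$ and $|\mathbb E_{q_x}z|\le R$. By (17), the third term is thus at most $12R^2\zeta/\gamma$. Also $-\log\pi(E)\le4\zeta$. With (6) and (18),

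$$
D_{\rm KL}(Q\|H)\le(1+3\sqrt{k_1}+8k_1)\delta+(12R^2+2)\zeta/\gamma+4\zeta=O(R^2\zeta/\gamma).\qquad∎
$$

## B Discussion

The idea of approximating log-probabilities by a linear projection comes from Proposition A.1 of SSF. They project in the observed variable, with weights given by the data. Projecting in the latent variable gives one approximation that is valid for every observation, which is what normalization requires.

Several other ingredients are classical. Lemma 3 applies the Gibbs variational principle. The averaging in Lemma 5 follows the argument for minimal projections (Rudin, 1962). The concentration step in Appendix A.6 is the usual martingale proof of Bernstein's inequality.

Two related lines of work concern different regimes. Reizinger et al. (2022) analyze the ELBO gap of Gaussian VAEs as the decoder becomes deterministic. Barnes & Dytso (2025) fix a Gaussian noise channel and deduce approximate Gaussianity of the prior from approximate linearity of a Bayes estimator.

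Assumption 2 remains a substantial restriction, and in a trained model $L$ may grow with the number of informative bits. The condition on the posterior cannot be dropped: the examples for Theorem 4(a) have $q_x\ge e^{-2}\mu$ throughout, while $\Delta/\delta$ is unbounded. We do not know the optimal exponent in Theorem 5. Nor do we treat normalization for unbounded encoder statistics.
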